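# Deciding Convergence of Policy Prediction Is PSPACE-Hard in 2×n Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent with a short policy prediction (IGA-PP) converges to a Nash equilibrium in 2×2 games. We show that if just one player is given more actions, deciding whether it converges from a given start becomes PSPACE-hard, and convergence can take time $2^{n^{\Omega(1)}}$. This holds for 2×n games in which three rounds of strict dominance leave a single outcome. Learning starts with the row player at its equilibrium action and the column player uniform. The construction tolerates inverse-polynomial adversarial errors in the payoffs, gradients and initial strategies. The same games therefore work for all prediction lengths and non-summable step sizes up to $n^{-4}$, and also for plain, optimistic and extragradient ascent with Euclidean projection.

## Introduction

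Gradient ascent is one of the simplest ways for an agent to adapt to other learners, and its behavior in 2×2 games is well understood. With infinitesimal steps, average payoffs converge to Nash payoffs (Singh, Kearns, and Mansour 2000). The strategies themselves converge if the learning rate varies suitably (Bowling and Veloso 2002), or if a player responds to a short forecast of its opponent's strategy (Zhang and Lesser 2010). The latter algorithm is called IGA-PP.

The natural next class is that of 2×n games. Their equilibria are easy to compute, and fictitious play converges in all nondegenerate ones (Berger 2005). Song, Wang, and Zhang (2019) proved that a variant of IGA-PP converges in those 2×n games that are strategically zero-sum. One might hope to extend the guarantee to the whole class, or at least to replace the 2×2 case analysis by an efficient test for convergence.

Several negative results are known in other settings. Replicator dynamics can approximate arbitrary dynamical systems and simulate Turing machines, in games where the number of actions is not restricted for either player (Andrade, Frongillo, and Piliouras 2021; 2023). Online gradient descent can carry out polynomial-space computations when its training sequence is designed for the purpose (Chatziafratis, Roughgarden, and Wang 2019). Dual averaging can need exponential time in dominance-solvable games with long elimination chains (Wu, Xu, and Yao 2021). There are also topological and computational obstacles to convergence in all games (Milionis et al. 2023; Biggar, Papadimitriou, and Piliouras 2026). None of these results gives hardness for 2×n games, where each player influences the other through a single number.

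In this paper, we prove that this single number suffices to run any polynomial-space computation. Our games are solved by three rounds of strict dominance, so continuous-time regularized learning converges in all of them (Mertikopoulos and Sandholm 2016). IGA-PP converges exactly when the computation accepts. Thus its guarantee does not extend to 2×n games, it has no polynomial time bound when it does converge, and no efficient convergence test exists unless P = PSPACE.

The memory of the computation is held in strictly dominated columns. That projection can keep such strategies alive was shown by Sandholm, Dokumacı, and Lahkar (2008). We also use the reflection formula of Skorokhod (1961). The resulting last-in, first-out memory resembles that of hysteresis operators (Brokate and Sprekels 1996).

We first describe the learning rules and a perturbation model that contains them all. We then construct the games, analyze their dynamics, and derive the lower bounds.

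### Notation

- $\Delta$ is a strategy space: $[0,1]$ for the row player and the probability simplex in $\mathbb R^n$ for the column player.
- $\Pi_\Delta$ is the Euclidean projection onto $\Delta$.
- $P_\Delta(x,v)=\lim_{\eta\downarrow0}(\Pi_\Delta[x+\eta v]-x)/\eta$ is the projection of $v$ onto the tangent cone at $x$.
- $x^+=\max(x,0)$. Distances between strategies, gradients and payoff matrices are in the maximum norm.
- Statements about time derivatives hold for almost every time.

## Gradient Ascent With Policy Prediction

### Normal-Form Games

A 2×n game is a pair of matrices $R,C\in\mathbb R^{2\times n}$. Let $\alpha$ be the probability of the first row and $\beta$ the column player's mixed strategy. The gradients of the expected payoffs are

$$\partial_r(\beta)=\sum_i(R_{1i}-R_{2i})\beta_i,\qquad \partial_c(\alpha)_i=\alpha C_{1i}+(1-\alpha)C_{2i}.$$

### Learning in Iterated Games

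IGA-PP forms the forecasts $\hat\alpha_k=\alpha_k+\gamma\,\partial_r(\beta_k)$ and $\hat\beta_k=\beta_k+\gamma\,\partial_c(\alpha_k)$, and updates

$$\alpha_{k+1}=\Pi_\Delta[\alpha_k+\eta_k\partial_r(\hat\beta_k)],\qquad \beta_{k+1}=\Pi_\Delta[\beta_k+\eta_k\partial_c(\hat\alpha_k)].\tag{1}$$

Our results also hold if $\partial_c$ is centered to have sum zero, if the forecasts are projected onto $\Delta$, or if the players use different prediction lengths $\gamma$. For $n=2$, the centered version is the rule of Zhang and Lesser (2010), up to a rescaling of $C$.

Plain gradient ascent is the case $\gamma=0$. Extragradient uses projected forecasts with $\gamma=\eta_k$. Optimistic gradient ascent steps along twice the current gradient minus the previous one.

A **$\delta$-trajectory** is a locally Lipschitz path of strategy pairs, defined for all $t\ge0$, with

$$\dot\alpha=P_\Delta(\alpha,\partial_r(\beta)+e_r(t)),\qquad \dot\beta=P_\Delta(\beta,\partial_c(\alpha)+e_c(t)),$$

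where $e_r,e_c$ are arbitrary measurable errors of size at most $\delta$. This notion covers finite steps exactly.

**Lemma 1.** *Let the payoffs lie in $[-1,1]$ and let $\delta\le1$. Suppose the players take projected steps of sizes $\eta_k\le\delta/(12n)$, with $\sum\eta_k=\infty$, along vectors within $\delta/2$ of their current gradients. Then the iterates lie on a $\delta$-trajectory, at the times $\sum_{l<k}\eta_l$.*

*Proof.* Interpolate a step along $d$ by $\beta(t)=\Pi_\Delta[\beta+td]$. Its coordinates are $(\beta_i+td_i-\Lambda(t))^+$, with $\Lambda(0)=0$. The function $\Lambda$ is convex, because its epigraph is $\{(t,l):\sum_i(\beta_i+td_i-l)^+\le1\}$.

Each $\beta_i+td_i-\Lambda(t)$ is therefore concave and initially nonnegative. Hence $d_i\le\Lambda'(t)$ for coordinates outside the support, while $\dot\beta_i=d_i-\Lambda'(t)$ on the support. These are the optimality conditions for $\dot\beta=P_\Delta(\beta,d)$. The corresponding statement for $\alpha$ is immediate.

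During one step, $\alpha$ moves by at most $3\eta_k$, and $\beta$ by at most $3n\eta_k$ in $\ell_1$. So the gradients change by at most $6n\eta_k\le\delta/2$. □

## A Game That Computes

### Sweep Machines

A *sweep machine* consists of an alphabet $\{0,\dots,K-1\}$, with $K\ge2$, and tables $\mathsf T_1,\dots,\mathsf T_m$ that map two letters to one. A *word* is a sequence $s=(s_0,\dots,s_m)$ with $s_0=0$. If $s_m\ne0$, the machine halts. Otherwise a *sweep* replaces $s$ by its successor $s'$, given by

$$s'_0=0,\qquad s'_i=\mathsf T_i(s'_{i-1},s_{m-i})\quad(1\le i\le m).$$

The machine starts from the zero word.

**Lemma 2.** *Fix a deterministic one-tape Turing machine that runs in polynomial space. From its input one can compute, in polynomial time, a sweep machine that halts exactly when the input is accepted. It makes at least one sweep for each step of the Turing machine.*

*Proof.* Positions $1,\dots,m-1$ hold the tape, whose order is reversed by each sweep. A nonzero letter records a tape symbol, the direction of the sweep that wrote it, the control state if the head is there, and possibly a message. A message is read by the next table in the same sweep and ignored afterwards.

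On reading an old letter $0$, table $\mathsf T_i$ with $i<m$ writes cell $i$ of the initial configuration. Later sweeps copy the tape, with one exception. If the head is to move in the direction of the sweep, its cell is rewritten and the new state is passed as a message to the next cell. Each step thus takes one or two sweeps.

An accepting state sends a message that is forwarded to $\mathsf T_m$. This table outputs a nonzero letter only on receiving that message. □

The dynamics will implement a second-order recurrence, so we express a sweep in that form. Put $M=4m$, $B=4K$ and $J=B^4$. For $\pi\in\{0,1\}$, give the letter $s_i$ the code

$$c_i=s_i\,B^{\,2\pi+(i\bmod 2)}.$$

Encode the word as the vector $w=w^\pi(s)\in\mathbb Z^M$ with

$$w_{4i-3}=w_{4i-2}=0,\qquad w_{4i-1}=-w_{4i}=c_i-c_{i-1}.$$

The entries of $w$ sum to zero.

**Lemma 3.** *One can compute in polynomial time tables $f^\pi_j:\{0,\dots,J\}\to\{-J,\dots,J\}$, for $1\le j\le M$, with the following property. Let $s_m=0$ and $w=w^{1-\pi}(s)$. Starting from $v_0=\Phi_1=0$, define*

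$$q_j=v_{j-1}+3\Phi_j,\quad v_j=v_{j-1}+4\Phi_j,\quad w'_j=f^\pi_j(q_j),\quad \Phi_{j+1}=\Phi_j+w'_j+w_{M+1-j}.\tag{2}$$

*Then every $q_j$ lies in $\{0,\dots,J\}$, $w'=w^\pi(s')$ and $\Phi_{M+1}=0$. Moreover, $v_M=0$ if $s'_m=0$, and $v_M\ge4$ otherwise.*

*Proof.* Let $c_i$ and $c'_i$ be the codes of the old and new letters. We show by induction that

$$\Phi_{4i+1}=0,\qquad v_{4i}=4(c'_i+c_{m-i}).$$

This holds for $i=0$, since $c'_0=c_m=0$.

For the inductive step, take $f^\pi_{4i-3}=f^\pi_{4i-2}=0$. Then $\Phi_{4i-2}=c_{m-i}-c_{m-i+1}$ and $\Phi_{4i-1}=0$, so

$$q_{4i-1}=4c'_{i-1}+4c_{m-i}.$$

The base-$B$ digits of this number determine $s'_{i-1}$ and $s_{m-i}$, and hence $s'_i$. Let $f^\pi_{4i-1}$ output $c'_i-c'_{i-1}$. Then

$$q_{4i}=c'_{i-1}+3c'_i+4c_{m-i}.$$

These three terms occupy different digits, so $f^\pi_{4i}$ can output $c'_{i-1}-c'_i$. This completes the induction.

Every $q_j$ is a nonnegative number with at most four digits. Unused table entries are set to zero. Finally, $v_M=4c'_m$. □

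### The Payoffs

From now on, $O(\cdot)$ hides factors polynomial in $m$ and $K$. These factors do not depend on the trajectory, on the number of sweeps, or on the parameter

$$\kappa=(mK)^{-c_0}.$$

We choose the integer constant $c_0$ large enough for the finitely many comparisons between powers of $\kappa$ made below. Put

$$\sigma=\kappa^2,\qquad \omega=\kappa^{5/2},\qquad \varepsilon=\kappa^3.$$

Data will have size $\sigma$, and errors will have size $O(\omega)$.

Let $h=4M+3$, $H=h^2$ and $\bar r=h+2$. Define

$$\rho_j=4(M+1-j)+1\quad(1\le j\le M),\qquad t^*=4M+2+(3+\sigma)/H.$$

The *reference path* $\xi^*(t)$ interpolates linearly between the following points and is constant after the last one:

- $(0,0)$, $(1/h,h)$ and $(2,h)$;
- $(4j-\tfrac12,\rho_j-1)$ and $(4j+\tfrac12,\rho_j+1)$, for $j=1,\dots,M$;
- $(4M+2,3)$, $(t^*,-\sigma)$ and $(t^*+1,H-\sigma)$.

It rises with slope $H$ and then descends in a sawtooth with slopes $\pm2$, crossing $\rho_j$ at the times $4j-1$, $4j$ and $4j+1$. Finally it dips just below zero with slope $-H$ and rises again with slope $H$.

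We define continuous piecewise linear functions on $[0,\infty)$ by

$$\psi^\pi=\psi_{\rm latch}+\psi_{\rm prog}+\psi^\pi_{\rm data}.$$

1. **Latch.** $\psi_{\rm latch}$ equals $-\varepsilon^{-2}$ on $[0,\varepsilon]$, $\varepsilon^{-2}$ on $[2\varepsilon,4\varepsilon]$, and $0$ on $[5\varepsilon,\infty)$. It is linear in between.

2. **Program.** $\psi_{\rm prog}$ is zero on $[0,5\varepsilon]$. On $[6\varepsilon,\infty)$ it equals $-(\xi^*)'$, except within $\varepsilon$ of a corner of $\xi^*$. The gaps are filled linearly.

3. **Data.** Choose a continuous piecewise linear $\phi^\pi_j$ that equals $f^\pi_j(q)$ on $[q-\frac14,q+\frac14]$ for $q=0,\dots,J$. Take it to have support in $[-1,J+3]$, size $O(1)$, $O(1)$ pieces and integral zero. A tent on $[J+1,J+3]$ adjusts the integral. Set
$$\psi^\pi_{\rm data}(r)=\frac{\sigma}{2\varepsilon}\sum_j\phi_j^\pi\Big(\frac{r-\rho_j}{\sigma}\Big).$$
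The $j$th term is supported in the *window* $W_j=[\rho_j-\sigma,\rho_j+(J+3)\sigma]$.

Let $\mathcal L$ consist of $\bar r$ and the positive corners of $\psi^0$ and $\psi^1$. All these corners are below $\bar r-1$. Let $a^\pi_r$ be the jump of $(\psi^\pi)'$ at $r$, and put $Z=\sum_{r\in\mathcal L}r$. Then

$$\psi^\pi(x)=\sum_{r\in\mathcal L}a_r^\pi(r-x)^+,\qquad a^\pi_{\bar r}=0,\qquad a_r^\pi=O(\varepsilon^{-3}),\qquad |\mathcal L|,Z=O(1).\tag{3}$$

The game has $N=\varepsilon^{-8}$ *reservoir* columns, and a column $(\pi,r)$ for each $\pi\in\{0,1\}$ and $r\in\mathcal L$. The columns $(\pi,\cdot)$ form *stack $\pi$*. The payoffs are as follows.

| Column $i$ | $R_{1i}$ | $R_{2i}$ | $Z\,C_{1i}$ | $Z\,C_{2i}$ |
|---|---|---|---|---|
| $(0,r)$ | $\varepsilon^3+\varepsilon Za^0_r$ | $0$ | $\varepsilon r-1$ | $\varepsilon r$ |
| $(1,r)$ | $\varepsilon^3-\varepsilon Za^1_r$ | $0$ | $\varepsilon r$ | $\varepsilon r-1$ |
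| reservoir | $\varepsilon^3$ | $0$ | $0$ | $0$ |

The intended behavior is this. While $\alpha=1$, stack 1 slowly absorbs the reservoir's probability. When the reservoir runs out, the latch sends $\alpha$ to $0$. Stack 1 then empties column by column, and drives $\alpha/\varepsilon$ along the reference path. The old word perturbs this path slightly. Stack 0 samples the perturbation once per tooth and so records the next word. The stacks then exchange roles.

## Analysis of the Dynamics

This section establishes the following theorem.

**Theorem 1.** *For every language in PSPACE there is a polynomial-time map from strings to 2×n games, with rational payoffs in $[-\frac12,\frac12]$, that has the following properties.*

*(a) Three rounds of strict dominance by pure strategies, with margins at least $n^{-2}$, leave one outcome. It lies in the first row and is the unique Nash equilibrium.*

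*(b) Consider any $n^{-2}$-trajectory that starts within $n^{-2}$ of $\alpha=1$, $\beta=(1/n,\dots,1/n)$. If the string is in the language, the trajectory reaches the equilibrium in finite time and stays there. Otherwise $\alpha$ equals each of $0$ and $1$ on infinitely many disjoint time intervals of length one.*

We work with $\varepsilon^{12}$-trajectories of the game above and normalize at the end. We first represent each stack by a measure. Lemmas 4, 5 and 6 then follow one sweep, and Lemmas 7 and 8 treat its two possible outcomes.

Put $y=Z\beta$, $x_0=\alpha$ and $x_1=1-\alpha$. Let $g_{\pi,r}=\varepsilon r-x_\pi$, and let $g_i=0$ for reservoir columns. For some multiplier $\lambda(t)$ and errors $|e_i|\le Z\varepsilon^{12}$,

$$\dot y_i=g_i+e_i-\lambda\ \text{ if }y_i>0,\qquad \dot y_i=(g_i+e_i-\lambda)^+\ \text{ if }y_i=0.\tag{4}$$

Since $\sum\dot y_i=0$, the multiplier is the average of $g_i+e_i$ over the support. It is also at least the average over all columns. With $\theta=2|\mathcal L|/N+Z\varepsilon^{12}=O(\varepsilon^8)$, this gives

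$$-\theta\le\lambda\le\varepsilon\bar r+\theta.$$

Let $\tilde\lambda=\lambda$ if $\lambda>\theta$, and $\tilde\lambda=0$ otherwise. Averaging over the support shows that

$$\tilde\lambda=0\ \text{ if the support contains the whole reservoir, or a column with } g_i\le-\tfrac13.\tag{5}$$

For two reservoir columns $i$ and $k$, Equation 4 gives

$$\dot y_i-\dot y_k\le O(\varepsilon^{12})\quad\text{whenever }y_i>0.\tag{6}$$

Set $u_\pi=x_\pi+\tilde\lambda$, so that $0\le u_\pi\le1+O(\varepsilon)$. For real $r\in[0,\bar r]$, define

$$S^\pi_t(r)=\max_{\tau\le t}\int_\tau^t(\varepsilon r-u_\pi),\tag{7}$$

where $\tau$ ranges back to the first time at which $\alpha=1$. This is the reflection formula: $S_t^\pi(r)$ starts at zero, moves with drift $\varepsilon r-u_\pi$, and is prevented from becoming negative. By Equation 4, $y_{\pi,r}$ obeys the same rule with a drift that differs by $O(\varepsilon^8)$. Hence $|y_{\pi,r}-S^\pi_t(r)|$ grows at rate at most $O(\varepsilon^8)$.

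The function $S^\pi_t$ is convex and nondecreasing in $r$, and vanishes at $0$. So there is a nonnegative measure $\mu^\pi_t$ on $[0,\bar r)$ with $S^\pi_t(r)=\int(r-x)^+d\mu^\pi_t(x)$. Taking the right derivative in Equation 7 gives

$$\mu_t^\pi([0,r])=\varepsilon\,(t-\tau_r(t)),\tag{8}$$

where $\tau_r(t)$ is the earliest maximizer. We call $t-\tau_r(t)$ the *age* of level $r$. Ages grow at most at unit rate.

Define $F^\pi(t)=\int\psi^\pi d\mu_t^\pi$. By Equation 3, this equals $\sum_ra^\pi_rS^\pi_t(r)$. Put $\xi=\alpha/\varepsilon$. Whenever all the differences $y_{\pi,r}-S_t^\pi(r)$ are $O(\varepsilon^6)$, we have

$$\dot\xi=F^0-F^1+\varepsilon^2+O(\varepsilon^3),\tag{9}$$

subject to projection at $\alpha=0$ and $\alpha=1$.

We say that stack $\pi$ is **loaded** with the word $s$ when the following conditions hold.

**Condition 1:** $x_\pi=0$, and both $S^{1-\pi}$ and $y_{1-\pi,\cdot}$ vanish.

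**Condition 2:** $|\mu^\pi(\{0\})-1|\le\omega$ and $\mu^\pi((0,\bar r))\le\omega$. For every $j$,
$$\Big|\int_{W_j}\psi^\pi_{\rm data}\,d\mu^\pi-\sigma w^\pi_j(s)\Big|\le\omega.$$

**Condition 3:** $|y_{\pi,r}-S^\pi(r)|\le\varepsilon^6$ for $r\in\mathcal L$, and $y_i\le\varepsilon^2$ for each reservoir column.

These conditions contain no hidden constants. Restoring them after each sweep therefore prevents errors from accumulating. They also ensure that Equation 9 holds for the next $O(1/\varepsilon)$ units of time.

In Lemmas 4–8, stack 1 is loaded at time $t_0$ with a word $s$ such that $s_m=0$. We write $w=w^1(s)$ and use the quantities of Lemma 3 with $\pi=0$. The case of stack 0 is symmetric, except for the sign of the term $\varepsilon^2$ in Equation 9. That term is treated as an error until the last part of Lemma 8. Define

$$D(t)=\int_{t_0}^tu_1,\qquad G_t(r)=S^1_{t_0}(r)+\varepsilon r(t-t_0).$$

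Let $p(t)$ be the largest $r\le\bar r$ for which $S^1(r)$ has vanished at some time in $[t_0,t]$.

**Lemma 4.** *The level $p$ reaches $6\varepsilon$ within time $O(\omega/\varepsilon)$. Take the first such moment as $t=0$. Then:*

*(a) every reservoir coordinate has vanished at some time in $[t_0,0]$;*

*(b) $\xi(0)=O(\varepsilon)$, and all ages in stack 0 are at most $7\varepsilon$ at time $0$;*

*(c) $S^1_t=(G_t-D(t))^+$ for $t\ge0$, as long as $\alpha\le\frac12$.*

*Proof.* We have $S^1_t(r)\ge G_t(r)-D(t)$ and $\sum_{r\in\mathcal L}S_t^1(r)\le Z+O(\varepsilon^6)$. Hence

$$|\mathcal L|\,D(t)\ge Z\big(\varepsilon(t-t_0)-\omega\big)-O(\varepsilon^6).$$

So $D$ reaches $7\varepsilon$ within time $O(\omega/\varepsilon)$. Over such a period, all slopes of $G_t$ are $1+O(\omega)$. Therefore

$$p(t)=\max_{t_0\le\tau\le t}G_\tau^{-1}(D(\tau))=(1+O(\omega))D(t).$$

This function is continuous and nondecreasing, and it reaches $6\varepsilon$.

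For $r\ge p$ we have $S^1_t(r)=G_t(r)-D(t)$. Levels below $p$ have age at most $t-t_0$. Thus $\mu^1_t$ has an atom of mass $1+O(\omega)$ at $p$ and mass $O(\omega)$ elsewhere. Since $|\psi^1|\le\varepsilon^{-2}$,

$$F^1=\psi^1(p)+O(\omega\varepsilon^{-2}).$$

If a level of stack 0 has age $A$, then $\alpha$ has averaged at most $\varepsilon\bar r$ over the last $A$ units of time. So $D(t)\ge A(1-\varepsilon\bar r)$. While $p\le6\varepsilon$, all these ages are therefore at most $7\varepsilon$, and Equation 8 gives $|F^0|\le7$. We now follow $p$ through three ranges.

1. **$p\le\varepsilon$.** The latch holds $\alpha$ at $1$, so $u_1=\tilde\lambda$. When $p$ reaches $\varepsilon$, the integral of $\lambda$ since $t_0$ is at least $\varepsilon/2$. A reservoir coordinate that started at most $\varepsilon^2$ cannot have stayed positive throughout. This proves (a).

2. **$2\varepsilon\le p\le4\varepsilon$.** The row player's gradient is $-(1+O(\omega))/\varepsilon$. Moving $p$ from $2\varepsilon$ to $3.5\varepsilon$ takes time at least $1.4\varepsilon$, so $\alpha$ reaches $0$. It stays there until $p=4\varepsilon$, which takes at least $0.4\varepsilon$ longer. At $p=3.5\varepsilon$, the contents of all lower levels are $O(\omega\varepsilon)$, so they drain during this period. From then on, $S^1_t=(G_t-D(t))^+$ as long as $\alpha\le\frac12$, because all drifts in stack 1 are negative.

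3. **$4\varepsilon\le p\le6\varepsilon$.** Now $\mu^1_t$ has no mass below $p$, so the latch contributes nonnegatively and $F^1\ge-O(1)$. This range is crossed in time $O(\varepsilon)$, with $\dot\xi\le O(1)$.

This proves (b) and (c). □

By (a) and Equation 6, any two reservoir coordinates differ by $O(\varepsilon^{11})$ during the next $O(1/\varepsilon)$ units of time. As $N=\varepsilon^{-8}$, during that period

$$\text{all reservoir coordinates are positive whenever their sum is at least }\varepsilon/2.\tag{10}$$

The next lemma describes how stack 1 is read. Put $T=2\bar r^2$.

**Lemma 5.** *For $0\le t\le T$, and as long as $\xi\le2H$, we have $\tilde\lambda=0$. Also $p(t)=t+O(\omega)$ until stack 1 is empty, and $F^1=\psi_{\rm prog}(p)+O(\kappa)$ when $p$ is in no window. Moreover,*

$$-\int_0^tF^1=\xi^*(t)+b(t)+\sigma\sum_jw_{M+1-j}(t-4j-1)^++O(\omega),\tag{11}$$

*where $b=O(\kappa)$, $\int|b|=O(\varepsilon)$, and $b(t)=0$ for $t\ge4M+2$.*

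*Proof.* For $t\le1$, column $(1,\bar r)$ is in the support and has $g\le-\frac13$. For $1\le t\le T$, stack 1 has total content at most $Z-\frac12$, and stack 0 has total content $O(\varepsilon)$. Equations 5 and 10 give $\tilde\lambda=0$ in both cases.

Consequently $u_1=1+O(\varepsilon)$. The identity $G_t(p)=D(t)$ gives $\dot p=1+O(\omega)$ until $p=\bar r$. By Lemma 4(c),

$$F^1=(1+O(\omega))\,\psi^1(p)+\int_{(p,\bar r)}\psi^1\,d\mu^1_{t_0}.\tag{12}$$

The last term is always $O(\omega/\kappa)$, which gives the pointwise estimate.

Integrate the first term using $p$ as the variable. The integral of $|\psi^1|$ over $[6\varepsilon,\bar r]$ is $O(1)$, so the result is $-\xi^*(t)-b(t)+O(\omega)$, where

$$b(t)=-\int_0^{p(t)}\psi^1_{\rm data}.$$

Each window has integral zero. Thus $b$ vanishes except on a set of times of measure $O(\sigma)$, where it is $O(\sigma^2/\varepsilon)=O(\kappa)$.

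By Condition 2, the last term of Equation 12 equals $\sigma\sum_{k:\rho_k>t}w_k+O(\omega)$ outside a set of times of measure $O(\sigma)$. The exceptional times contribute $O(\omega)$ to its integral. Equation 11 now follows from $\sum_kw_k=0$ and $\rho_{M+1-j}=4j+1$. □

We next show how stack 0 is written. Let $t_c$ be the first time $t\ge2\varepsilon$ at which $\xi\le5\varepsilon$, or infinity if there is none. Put

$$E_j(t)=\int_{W_j}\psi^0_{\rm data}\,d\mu^0_t.$$

**Lemma 6.** *We have $t_c>4M+2$, and $\xi=\xi^*+b+O(\sigma)$ on $[0,\min(t_c,T)]$. For $4M+2\le t\le\min(t_c,t^*+1/H)$,*

$$\xi(t)=\xi^*(t)+\sigma v_M+O(\omega),\qquad E_j(t)=\sigma w'_j+O(\varepsilon)\quad\text{for all }j.$$

*Proof.* The proof has four steps.

**1. Leaving the boundary.** Up to time $T$, the measure $\mu^0_t$ has mass $O(\varepsilon)$. The program part of $F^0$ is therefore $O(\varepsilon)$, and each $E_j$ is $O(\sigma)$. By Lemma 4(b), the latch part has size at most $7+t/\varepsilon$.

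For $t\le1/(2h)$, Lemma 5 gives $-F^1=H+O(\kappa)$. Hence $\dot\xi\ge H-10$ on $[0,2\varepsilon]$. At time $\varepsilon$ we have $S^0(5\varepsilon)\le40\varepsilon^3$. On $[\varepsilon,2\varepsilon]$ its drift is at most $-(H-15)\varepsilon^2$. Since $H\ge361$, it is zero by time $2\varepsilon$, and it remains zero until $t_c$.

The latch part of $F^0$ thus vanishes on $[2\varepsilon,t_c]$, and its earlier integral is $O(\varepsilon)$. In particular, $\xi$ increases until time $1/(2h)$.

**2. A first estimate.** Integrating Equation 9 up to $\min(t_c,T)$ gives

$$\xi(t)=\xi^*(t)+b(t)+\sigma\sum_jw_{M+1-j}(t-4j-1)^++\sum_j\int_0^tE_j+O(\omega).\tag{13}$$

Thus $\xi=\xi^*+b+O(\sigma)$. This keeps $\xi$ strictly below $2H$, so Lemma 5 applies throughout. Since $\xi^*\ge3$ on $[1/(2h),4M+2]$, we also get $t_c>4M+2$.

**3. A window before its sample is taken.** From here on, $t\le\min(t_c,t^*+1/H)$. Fix $j$, and let $r=\rho_j+\sigma\zeta$ with $-2\le\zeta\le J+3$. Define

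$$A_r(\tau)=\int_0^\tau(r-u_0/\varepsilon),\qquad A^*(\tau)=\int_0^\tau(\rho_j-\xi^*).$$

The time $\tau_r(t)$ in Equation 8 is the earliest minimizer of $A_r$ up to time $t$. For $\tau\ge0$, Step 2 gives $A_r=A^*+O(\sigma)$. By Lemma 4(b), any negative minimizer lies in $[-7\varepsilon,0]$ and has value $O(\varepsilon)$.

The function $A^*$ first rises from zero with positive slope. It returns to zero with slope at most $-2$, at a time $t_j<1$, and then decreases until $4j-1$. It has two equal global minima, at $4j-1$ and $4j+1$. Near each of them it exceeds its minimum by the squared distance. After $4j+1$ it increases.

Suppose $t\le4j+1$, and exclude times within $O(\kappa)$ of $t_j$ or $4j+1$. Since $\sigma=\kappa^2$, all the minimizers $\tau_r(t)$ are within $O(\kappa)$ of a single point. That point is $0$ if $t<t_j$, and $\min(t,4j-1)$ otherwise. Equation 8 gives $\mu_t^0(W_j)=O(\varepsilon\kappa)$, so $E_j=O(\sigma\kappa)=O(\varepsilon)$. At the excluded times $E_j=O(\sigma)$. Therefore

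$$\int_0^tE_j=O(\varepsilon)\qquad(t\le4j+1).\tag{14}$$

**4. Taking the sample.** We prove by induction on $j$ that

$$E_j(t)=\sigma w'_j+O(\varepsilon)\qquad(t\ge4j+1).\tag{15}$$

Let $v(t)=\sum_k(w'_k+w_{M+1-k})(t-4k-1)^+$. By Equation 2, its slope on $[4j-3,4j+1]$ is $\Phi_j$, its value at $4j+1$ is $v_j$, and its mean over $[4j-1,4j+1]$ is $q_j$.

Equations 13 and 14, together with Equation 15 for smaller indices, give $\xi=\xi^*+b+\sigma v+O(\omega)$ up to time $4j+1$. Hence

$$A_r(4j+1)-A_r(4j-1)=2\sigma(\zeta-q_j)+O(\omega).\tag{16}$$

For $t\ge4j+1$, every minimizer is within $O(\kappa)$ of $4j-1$ or $4j+1$. On an interval of length $O(\kappa)$, the difference $A_r-A^*$ varies by at most $O(\sigma\kappa)+\int|b|=O(\varepsilon)$. The minimum values near the two points are therefore $A_r(4j\pm1)+O(\varepsilon)$.

By Equation 16, the minimizer is near $4j+1$ if $\zeta\le q_j-\frac14$, and near $4j-1$ if $\zeta\ge q_j+\frac14$. Equation 8 now places mass $2\varepsilon+O(\varepsilon\kappa)$ on the levels with $|\zeta-q_j|\le\frac14$. It places mass $O(\varepsilon\kappa)$ on the rest of the window. On the former levels, $\psi^0_{\rm data}$ is exactly $\sigma w'_j/(2\varepsilon)$. This proves Equation 15.

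The error constant in Equation 15 depends only on the estimate of Step 2, so it does not grow with the induction. Finally, $v(t)=v_M$ for $t\ge4M+1$, and Equation 13 gives the stated formula for $\xi$. □

**Lemma 7.** *If $s'_m=0$, then stack 0 is loaded with $s'$ at a time $t_1=O(1/\varepsilon)$, and $\alpha=0$ on $[t_1-1,t_1]$.*

*Proof.* Here $v_M=0$ and $\xi^*(t^*)=-\sigma$. Lemma 6 therefore gives

$$t_c=t^*-\sigma/H+O(\omega).$$

By Lemma 5, $F^1=H+O(\kappa)$ from $t_c$ until $t_c+\sigma/(2H)$, and $F^1=O(1)$ afterwards.

Put $t_d=t_c+\varepsilon$. On $[t_c,t_d]$, the measure $\mu^0_t$ gives mass at most $\varepsilon^2$ to $[0,5\varepsilon)$, so $F^0\le2$. Thus $\xi$ decreases at rate at least $H-3$ until it vanishes, and $\xi(t_d)=0$. Levels above $5\varepsilon$ have positive drift during this period. The measure on the windows, and hence each $E_j$, is unchanged.

As long as $\alpha=0$ and $\tilde\lambda=0$ after $t_d$,

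$$S^0_t(r)=S^0_{t_d}(r)+\varepsilon r(t-t_d).$$

This only adds an atom at zero to $\mu^0$, so $F^0\le2-(t-t_d)/\varepsilon$. Until time $t_c+\sigma/(2H)$, the term $F^1$ holds $\alpha$ at zero. From then on $F^0\le-1/(3H\kappa)$, which dominates all other terms in Equation 9. So $\alpha$ stays at zero. Both $S^1$ and $y_{1,\cdot}$ vanish by time $T$ and remain zero.

Let $t_1$ be the first time at which $\sum_{r\in\mathcal L}S^0_t(r)=Z-\varepsilon$. Between $T$ and $t_1$, the reservoir has total content at least $\varepsilon/2$. Equations 5 and 10 therefore keep $\tilde\lambda=0$, and the description above holds until $t_1=1/\varepsilon+O(1)$.

At time $t_1$, the measure $\mu^0$ has mass $O(\varepsilon)$ outside zero. The definition of $Z$ then makes its atom at zero $1+O(\varepsilon)$. Also $E_j=\sigma w'_j+O(\varepsilon)$. Since $O(\varepsilon)\le\omega$, Conditions 1 and 2 hold.

The differences $y_{0,r}-S^0(r)$ were zero at $t_0$, so they are now $O(\varepsilon^7)$. Every reservoir coordinate is at most $Z/N+O(\varepsilon^{11})$. This gives Condition 3. □

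**Lemma 8.** *If $s'_m\ne0$, the trajectory reaches the pure pair consisting of row 1 and column $(1,\bar r)$ in finite time, and stays there.*

*Proof.* Now $v_M\ge4$. Lemma 6 gives $\xi\ge3\sigma-O(\omega)>5\varepsilon$ from $4M+2$ to $t^*+1/H$. After that, and up to $T$, it gives $\xi=\xi^*+O(\sigma)\ge\frac12$. So $t_c>T$, and $\xi\ge H-1\ge\bar r+1$ on $[t^*+1,T]$.

At time $t^*+1$, each level of stack 0 has content at most $\varepsilon\bar r^2$. It then drains at rate at least $\varepsilon$. At time $T$, therefore, only reservoir columns are in the support, and $x_0,x_1\ge\varepsilon(\bar r+1)$. This conclusion is the same whichever stack was loaded.

Call $(1,\bar r)$ the *target* column. While only the reservoir and the target are in the support, $\alpha$ increases at rate $\varepsilon^3+O(\varepsilon^{12})$. No other column can enter while $x_1\ge\varepsilon(\bar r-\frac34)$, because every other column has $g_i\le-\varepsilon/4$, whereas $\lambda\ge-\theta$.

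It takes time at least $\varepsilon^{-2}/3$ for $x_1$ to fall from $\varepsilon(\bar r-\frac14)$ to $\varepsilon(\bar r-\frac34)$. During this period the target has $g\ge\varepsilon/4$. While any reservoir column remains in the support, $\lambda\le g/2+O(\varepsilon^{12})$. The target coordinate thus grows at rate at least $\varepsilon/9$, and reaches $Z$ within time $O(1/\varepsilon)$.

From then on the target is a strict best response, even with the errors. It keeps all the probability, while $\alpha$ rises to $1$ and stays there. □

*Proof of Theorem 1.* Apply the construction to the sweep machine of Lemma 2. Consider an $\varepsilon^{12}$-trajectory that starts within $\varepsilon^{12}$ of $\alpha=1$ and uniform $\beta$.

During the first $2\varepsilon^9$ units of time, all stack coordinates are $O(\varepsilon^8)$. The row gradient is then $\varepsilon^3+O(\varepsilon^6)$, so $\alpha$ reaches $1$. Measure time from that moment. The reservoir coordinates differ by $O(\varepsilon^{12})$, so Equation 10 holds for the next $O(1/\varepsilon)$ units of time.

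While $\alpha=1$ and $\tilde\lambda=0$, we have $S^0_t=0$ and $S^1_t(r)=\varepsilon rt$. Hence $F^0=0$ and $F^1\le0$, and the term $\varepsilon^2$ in Equation 9 keeps $\alpha$ at $1$. As in Lemma 7, this continues until $\sum_rS_t^1(r)=Z-\varepsilon$. At that time stack 1 is loaded with the zero word.

Lemma 7 now applies once for each sweep that does not halt, with the stacks alternating. If the machine halts, Lemma 8 applies. This proves the dichotomy in (b).

To obtain (a), add $\varepsilon^{12}/2$ to both entries of $C$ in one reservoir column. Every $\varepsilon^{12}/2$-trajectory of the new game is an $\varepsilon^{12}$-trajectory of the old one. Elimination proceeds as follows.

1. The favored reservoir column dominates the rest of the reservoir, and $(\pi,\bar r)$ dominates the rest of stack $\pi$.
2. Against the three remaining columns, row 1 dominates row 2 by $\varepsilon^3$.
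3. Against row 1, column $(1,\bar r)$ dominates the other two.

All margins are at least $\varepsilon^{12}/2$.

Finally, divide both matrices by an integer $U=O(\varepsilon^{-2})$ that brings their entries into $[-\frac12,\frac12]$. This slows time by the factor $U$. The margins and the error tolerance become at least

$$\varepsilon^{12}/(2U)\ge\varepsilon^{16}\ge n^{-2},$$

since $n=\varepsilon^{-8}+2|\mathcal L|$. The game has polynomial size, and its entries are rationals computable in polynomial time. □

**Theorem 2.** *Start learning at $\alpha=1$ and uniform $\beta$.*

*(a) The dichotomy of Theorem 1(b) holds for IGA-PP in every game within $n^{-3}$ of the constructed game. The prediction lengths may be any numbers in $[0,n^{-4}]$. The steps may be infinitesimal, or any $\eta_k\le n^{-4}$ with $\sum\eta_k=\infty$. With such finite steps, it also holds for extragradient and optimistic gradient ascent.*

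*(b) For every fixed rational $\gamma\ge0$ and step size $\eta>0$, deciding whether IGA-PP converges is PSPACE-hard. This holds even for 2×n games solved by three rounds of strict dominance.*

*(c) There are a constant $c>0$ and such games, for infinitely many $n$ and with payoffs in $[-\frac12,\frac12]$, in which all the rules in (a) converge but are still at distance $1$ from the equilibrium at some time after $2^{n^c}$. For finite steps, time means the sum of the step sizes.*

*Proof.* Perturbing the payoffs changes the gradients by at most $2n^{-3}$. A forecast changes them by at most $2n\gamma$. The optimistic correction is at most $6n\eta_{k-1}$, by the last estimate in Lemma 1. The total error is below $n^{-2}/2$, since $n$ is large. Infinitesimal steps thus give an $n^{-2}$-trajectory directly, and finite steps give one by Lemma 1. This proves (a).

Multiplying both payoff matrices by a positive number has the same effect on Equation 1 as multiplying $\eta$ and $\gamma$ by that number. Scaling by $n^{-4}/\max(1,\eta,\gamma)$ therefore reduces (b) to (a).

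For (c), use a Turing machine that runs a binary counter through its tape and then accepts. Its sweep machine has constant $K$ and halts after $2^{\Omega(m)}$ sweeps. Here $n$ is polynomial in $m$. Each sweep takes at least unit time, and every second sweep before the last ends with $\alpha=0$. □

PSPACE is the right class for a simulation that tolerates these errors.

**Proposition 1.** *Consider 2×n games with rational payoffs in $[-1,1]$ and a given strict equilibrium. Assume the following promise about the $n^{-2}$-trajectories from $\alpha=1$ and uniform $\beta$: either all of them reach that equilibrium and stay there, or none converges. Deciding which case holds is PSPACE-complete.*

*Proof.* Hardness is Theorem 1. For membership, run plain gradient ascent with $\eta=1/(12n^3)$. Round each iterate to multiples of $\eta/(2n^2)$, preserving the total probability and without enlarging either player's support.

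The normal cone at the rounded point contains the normal cone at the unrounded point. The rounded point is therefore an exact projected step along a vector within $n^{-2}/2$ of the gradient. By Lemma 1, the rounded iterates lie on an $n^{-2}$-trajectory.

This is a deterministic iteration on states with polynomially many bits. Whether it eventually stays at the equilibrium can be decided in polynomial space. □

## Conclusion

The convergence guarantee for IGA-PP in 2×2 games cannot be extended to 2×n games, even those solved by three rounds of strict dominance. With short predictions and small steps, learning in these games can simulate any polynomial-space computation. The simulation persists on open sets of games and initial strategies, so genericity assumptions do not remove it.

The construction uses a large, though polynomial, number of columns, and it does not identify the smallest $n$ at which convergence can fail. It concerns Euclidean projection and forecasts that are short relative to the payoff scale. Within that setting, it shows that no correction which always stays within $n^{-2}$ of the true gradient can guarantee convergence in all 2×n games.
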